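\documentclass[letterpaper, 10pt, conference]{ieeeconf}
\usepackage{amsmath,amssymb}
\usepackage{cite}

\newtheorem{theorem}{\bf{Theorem}}[section]
\newtheorem{lem}[theorem]{\bf{Lemma}}
\newtheorem{cor}[theorem]{\bf{Corollary}}
\newtheorem{definition}{\bf{Definition}}
\newcommand{\Nb}{\mathcal{N}}
\newcommand{\Es}{\mathcal{E}}

\begin{document}
\title{Polynomially Many Leaders Are Needed to Withstand Two Failures\\ in Undirected Networks of Bounded Degree}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines, up to absolute constant factors in the exponent, how many leaders the best undirected network with $n$ nodes and maximum degree at most $\Delta$ needs to remain strong structurally controllable under $\ell$ failures. For all $2\le \ell<\Delta\le n$, the answer is $n^{\Theta(\lambda)}$ with $\lambda=\log(\ell\log\Delta)/\log\Delta$, whether the failures are leak nodes, non-forcing edges, or removed edges. Thus, although two leaders protect a path of any length against one failure, every bounded-degree network needs polynomially many leaders against two. For fixed $\ell\ge2$, polylogarithmically many leaders can suffice if and only if the degree is allowed to grow as a power of $n$. In the leak model, we also allow trusted nodes, which never fail. If $\nu\ge\Delta$ nodes are untrusted, the answer is $\nu^{\Theta(\lambda)}$, however many trusted nodes there are. The lower bound comes from an isoperimetric inequality for resilient networks, and the upper bound from an explicit construction.
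\end{abstract}

\section{Introduction}
\label{sec:intro}
A network has strong structural controllability (SSC) if its leaders, the nodes receiving external inputs, can control it for every admissible choice of weights. This happens exactly when the leaders form a zero forcing set of the network graph~\cite{monshizadeh,aim}. Abbas~\cite{abbas} studied leader sets that keep this property under $\ell$ failures. He showed that leak nodes, non-forcing edges, and removed edges all lead to the same leader sets, namely the $\ell$-leaky forcing sets of Dillman and Kenter~\cite{dillman}. He closed by observing that resilience requires many extra leaders, and proposed reducing this cost by making some nodes and edges trusted.

This leaves open whether the cost is inherent or can be avoided by a good design. A single failure is cheap. It at most doubles the number of leaders~\cite{alameda}, and the two ends of a path suffice regardless of its length. For two or more failures, we ask how few leaders are enough when the designer may choose the entire topology, subject only to a limit $\Delta$ on the number of links per agent.

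In this paper, we answer this question up to absolute constant factors in the exponent. We write $\lambda=\log(\ell\log\Delta)/\log\Delta$ and assume $2\le\ell<\Delta\le n$. Our contributions are the following:

\begin{itemize}
\item We formulate the joint design of an undirected topology and a resilient leader set, with a degree limit and with trusted nodes (Section~\ref{sec:problem}).
\item We prove that every network with $n$ nodes and maximum degree at most $\Delta$ needs $n^{\Omega(\lambda)}$ leaders to withstand $\ell$ failures. For bounded degree, this is polynomial in $n$ already when $\ell=2$ (Section~\ref{sec:main}).
\item We show that, in the leak model with $\nu\ge\Delta$ untrusted nodes, the same bound holds with $\nu$ in place of $n$. For instance, a bounded-degree network in which $99\%$ of the nodes are trusted still needs polynomially many leaders (Section~\ref{sec:main}).
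\item We construct connected networks with $n^{O(\lambda)}$ and $\nu^{O(\lambda)}$ leaders in the two settings, respectively (Section~\ref{sec:construction}).
\end{itemize}

Earlier work has computed or bounded leaky forcing numbers for particular families, including trees, hypercubes, unicyclic graphs, generalized Petersen graphs, and subgraphs of grids~\cite{dillman,alameda,herrman,bjorkman,moruzzi}. The best published lower bound we know that applies to all graphs is $\ell+2$, for $2\le\ell\le n-3$~\cite[Theorem~2.9]{alameda}. It does not grow with $n$. In the other direction, triangular grids withstand five leaks with $O(\sqrt n)$ leaders~\cite{alameda}, and $d$-dimensional cubic grids withstand $2d-1$ leaks with $O(dn^{1-1/d})$ leaders~\cite{moruzzi}. Our results show that polynomial growth is unavoidable at bounded degree. They also show that, for fixed $\ell$, a large enough constant degree makes the exponent arbitrarily small.

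Our proofs borrow several known ideas. These are leaky forts~\cite{dillman}, the fact that forcing chains give a narrow linear layout of a graph~\cite{barioli}, and the passage to a subset with an extremal ratio, familiar from the theory of expanders~\cite{komlos}. The construction uses devices from conflict-free coloring~\cite{even} and group testing~\cite{eppstein}. The main new ingredient is a multiscale strategy for moving a single leak (Lemma~\ref{lem:hold}).

Section~\ref{sec:prelim} fixes the notation, and Section~\ref{sec:problem} states the design problem. Section~\ref{sec:main} gives the main result and proves the lower bound. Section~\ref{sec:construction} contains the construction and some consequences, and Section~\ref{sec:conclusion} lists open questions.

\section{Preliminaries}
\label{sec:prelim}
A network is a finite simple undirected graph $G=(V,E)$ with $n$ nodes. Logarithms are to base two. For $W\subseteq V$, the set $\Nb[W]$ consists of $W$ and all its neighbors, and $\Nb[v]=\Nb[\{v\}]$. The \emph{boundary} of $W$ is $\partial W=\Nb[W]\setminus W$, and its size is
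\[
b(W)=|\Nb[W]|-|W|.
\]
Since $\Nb[S\cup T]=\Nb[S]\cup\Nb[T]$ and $\Nb[S\cap T]\subseteq\Nb[S]\cap\Nb[T]$,
\begin{equation}
\label{eq:submod}
b(S\cup T)+b(S\cap T)\le b(S)+b(T).
\end{equation}
We write $e(W)$ for the number of edges with exactly one end in $W$. Each of $e(S\cup T)$, $e(S\cap T)$, and $e(S\setminus T)$ is at most $e(S)+e(T)$. If all degrees are at most $\Delta$, then $e(W)\le\Delta b(W)$.

\subsection{Network Model and Controllability}
Let $\mathcal{M}(G)$ be the set of real symmetric $n\times n$ matrices whose nonzero off-diagonal entries correspond exactly to the edges of $G$. The diagonal is unrestricted. A leader set $V'\subseteq V$ defines the systems
\[
\dot x(t)=Mx(t)+Bu(t),\qquad M\in\mathcal{M}(G),
\]
where the columns of $B$ are the standard basis vectors indexed by $V'$.

\begin{definition} (\emph{SSC})
The network $G$ with leaders $V'$ is \emph{strong structurally controllable} if $(M,B)$ is controllable for every $M\in\mathcal{M}(G)$.
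\end{definition}

\subsection{Controllability and Zero Forcing}
We describe zero forcing through the set of nodes that are still white.

\begin{definition} (\emph{Forcer and zero forcing set})
A node $u\notin W$ is a \emph{forcer} of $W$ if it has exactly one neighbor $x$ in $W$. We then say that $u$ \emph{can force} $x$ in $W$, and the \emph{force} replaces $W$ by $W\setminus\{x\}$. A set $V'$ is a \emph{zero forcing set} (ZFS) if successive forces reduce $V\setminus V'$ to the empty set.
\end{definition}

\begin{theorem}\cite{monshizadeh}
\label{thm:ssc}
The network $G$ with leaders $V'$ is strong structurally controllable if and only if $V'$ is a ZFS.
\end{theorem}

Every node that can force $x$ in $W$ lies in $\Nb[W]$ but not in $\Nb[W\setminus\{x\}]$. If there are $j$ such nodes, then
\begin{equation}
\label{eq:force}
b(W\setminus\{x\})\le b(W)+1-j.
\end{equation}
So a force never increases $b$, and it decreases $b$ when two different nodes could have performed it.

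\section{Resilient SSC with Degree Limits and Trusted Nodes}
\label{sec:problem}

\subsection{Failure Models and the Design Problem}
Three kinds of failure are considered in~\cite{abbas}. A \emph{leak} is a node that performs no force. A \emph{non-forcing edge} stays in the graph but carries no force. A \emph{removed edge} is deleted from the graph.

\begin{theorem}\cite{abbas}
\label{thm:equiv}
For $1\le\ell\le n$ and $V'\subseteq V$, the following are equivalent:
\begin{enumerate}
\item $V'$ forces all nodes despite any $\ell$ or fewer leaks.
\item $V'$ forces all nodes despite any $\ell$ or fewer non-forcing edges.
\item $V'$ remains a ZFS after the removal of any $\ell$ or fewer edges.
\end{enumerate}
\end{theorem}

The equivalence of the first two statements was also proved in~\cite{alameda2}. Such a set $V'$ is an \emph{$\ell$-leaky forcing set} ($\ell$-LFS). We work with leaks, and we allow only some of the nodes to become leaks.

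\begin{definition} (\emph{$(\ell,Y)$-LFS})
Let $Y\subseteq V$ be the set of \emph{untrusted} nodes. A set $V'$ is an \emph{$(\ell,Y)$-LFS} if it forces all nodes for every leak set $L\subseteq Y$ with $|L|\le\ell$. For $S\subseteq V$, we write $\mu(S)=|S\cap Y|$.
\end{definition}

\begin{definition} (\emph{Optimal number of leaders})
We denote by $\kappa(n,\nu,\Delta,\ell)$ the minimum size of an $(\ell,Y)$-LFS, taken over all graphs with $n$ nodes and maximum degree at most $\Delta$ and over all sets $Y$ of $\nu$ nodes.
\end{definition}

The designer therefore chooses the topology, the trusted nodes, and the leaders. By Theorems~\ref{thm:ssc} and~\ref{thm:equiv}, $\kappa(n,n,\Delta,\ell)$ is the optimum in all three failure models. In particular, it is the fewest leaders with which SSC can survive any $\ell$ edge removals. When $\nu<n$, our statements concern leaks only.

We use the fort criterion of~\cite{dillman}, adapted to trusted nodes.

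\begin{lem}
\label{lem:fort}
A set $V'$ is an $(\ell,Y)$-LFS if and only if, for every $L\subseteq Y$ with $|L|\le\ell$, every nonempty $W\subseteq V\setminus V'$ has a forcer outside $L$.
\end{lem}
\begin{proof}
If a process with leak set $L$ forces all nodes, then the node performing its first force into $W$ is a forcer of $W$ outside $L$. Conversely, if the process gets stuck, then the remaining white set has no forcer outside $L$.
\end{proof}

\section{The Number of Leaders Needed for Resilient SSC}
\label{sec:main}
We first introduce terms for partial forcing processes.

\begin{definition}
Let $W\subseteq V$.
\begin{itemize}
\item A \emph{run} in $W$ is a sequence $X=(x_1,\dots,x_m)$ of distinct nodes of $W$, together with nodes $p(x_i)$ such that $p(x_i)$ can force $x_i$ in $W\setminus\{x_1,\dots,x_{i-1}\}$. We also regard $X$ as an ordered set, with prefixes and intervals.
\item If $p(x)\in X$, then $x$ is the \emph{successor} of $p(x)$. A \emph{chain} is a maximal sequence in $X$ in which each node is followed by its successor.
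\item A \emph{break} of a set $A\subseteq X$ is a node $x\in X\setminus A$ with $p(x)\in A$.
\end{itemize}
\end{definition}

By definition, $p(x_i)\in\partial W\cup\{x_1,\dots,x_{i-1}\}$ and
\begin{equation}
\label{eq:run}
x_i\in\Nb[p(x_i)]\cap W\subseteq\{x_1,\dots,x_i\}.
\end{equation}
Hence $p$ is injective, and the chains partition $X$. If $I$ is an interval of $X$ and $P$ is the prefix before it, then $I$ is a run in $W\setminus P$. Its chains are the nonempty intersections of the chains of $X$ with $I$.

\begin{lem}
\label{lem:run}
Let $X$ be a run in $W$, and let all degrees be at most $\Delta$.
\begin{enumerate}
\item[(i)] $X$ has at most $b(W)$ chains, and $e(X)\le2\Delta b(W)$.
\item[(ii)] If $W'\subseteq W$ and a prefix $P$ of $X$ contains $j$ breaks of $W'\cap X$, then $b(W'\setminus P)\le b(W')-j$.
\end{enumerate}
\end{lem}
\begin{proof}
(i) The map $p$ sends the first nodes of the chains injectively into $\partial W$. By \eqref{eq:run}, a node with a successor has no neighbor in $W\setminus X$. So each edge leaving $X$ is incident with $\partial W$ or with the last node of a chain.

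(ii) Let $x\in P$ be a node of $W'$ or a break. In both cases $p(x)\in\Nb[W']$, while \eqref{eq:run} gives $p(x)\notin\Nb[W'\setminus P]$. As $p$ is injective, $|\Nb[W'\setminus P]|\le|\Nb[W']|-|W'\cap P|-j$.
\end{proof}

\subsection{Main Result}

\begin{theorem}
\label{thm:main}
There are absolute constants $c_1,c_2>0$ such that, for all integers $2\le\ell<\Delta\le\nu\le n$,
\[
\nu^{c_1\lambda}\le\kappa(n,\nu,\Delta,\ell)\le\nu^{c_2\lambda},
\qquad
\lambda=\frac{\log(\ell\log\Delta)}{\log\Delta}.
\]
The upper bound is achieved by a connected network.
\end{theorem}

The upper bound is proved in Section~\ref{sec:construction}. The lower bound follows from an isoperimetric inequality.

\begin{theorem}
\label{thm:iso}
Let $G$ have maximum degree at most $\Delta$, and let $V'$ be an $(\ell,Y)$-LFS with $\ell\ge2$. Let $Q\ge400$ be an integer and $C\ge100$ a real number with $\Delta\le Q^{C/4}$. If $\ell\ge Q$ or $C\ge Q^2$, then
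\[
\mu(W)\le b(W)^C\quad\text{for all }W\subseteq V\setminus V'.
\]
\end{theorem}

In outline, we take a set that violates the inequality by the largest factor. Its boundary cannot shrink appreciably while many of its untrusted nodes stay white. We then show that one leak, moved suitably, keeps many nodes of a given run white until the boundary has shrunk appreciably. With two leaks we protect two disjoint runs. Resilience means that one of them must give way, and at that moment the other still has too many white nodes.

\subsection{Intermediate Results}
Until the end of its proof, suppose that Theorem~\ref{thm:iso} fails. Every nonempty subset of $V\setminus V'$ has a forcer, and hence a nonempty boundary. Among these subsets, choose $W_0$ maximizing $\mu(W_0)/b(W_0)^C$, and put
\[
N=\mu(W_0),\qquad k=b(W_0),\qquad K=2k.
\]
Then $N>k^C$, and
\begin{equation}
\label{eq:extremal}
\mu(S)\le N\left(b(S)/k\right)^C\quad\text{for all }S\subseteq V\setminus V'.
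\end{equation}

Take $L\subseteq W_0\cap Y$ of size $\min\{\ell,N\}$. By Lemma~\ref{lem:fort}, some run in $W_0$ exhausts $W_0$ with no force performed by $L$. Each node of $L$ ends a chain, so $|L|\le k$. Since $N>k$, we get $k\ge\ell\ge2$. Thus $K\le k^2$, and $N$ exceeds both $\ell^C$ and $2^C$. Under either hypothesis of the theorem, it follows that
\begin{equation}
\label{eq:large}
N\ge K^{18}\qquad\text{and}\qquad N\ge Q^9.
\end{equation}

A run in $W$ is \emph{narrow} if $W\subseteq V\setminus V'$ and $b(W)\le K$. By Lemma~\ref{lem:run}, a narrow run has at most $K$ chains, and its intervals are narrow runs. Our first step shows that a large set with few outgoing edges spreads over many chains.

\begin{lem}
\label{lem:wide}
Let $q\ge Q$, let $X$ be a narrow run, and let $S\subseteq X$ satisfy $e(S)\le4K\Delta q^2$ and $\mu(S)\ge N/q^{18}$. Then $S$ meets more than $3K/q$ chains.
\end{lem}
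\begin{proof}
Suppose that $S$ meets at most $w=3K/q$ chains. As $S$ is nonempty, $w\ge1$. Give each node of $S$ a weight equal to its number of neighbors outside $S$. Scan $S$ in order and split it into consecutive pieces, closing a piece as soon as its weight exceeds $w$. There are at most $e(S)/w+1\le2\Delta q^3$ pieces.

Let $P$ be a piece with its last node removed, so that $P$ has weight at most $w$. Obtain $P^\circ$ from $P$ by removing the last node of $P$ on each chain. We claim that $b(P^\circ)\le3w$. At most $w$ nodes of $\partial P^\circ$ lie outside $S$, and at most $w$ lie in $P\setminus P^\circ$. No node of $S$ after $P$ is adjacent to $P^\circ$. Indeed, each node of $P^\circ$ has a successor no later than the end of $P$, and \eqref{eq:run} applies. Finally, suppose $y\in S$ precedes $P$ and has a neighbor in $P$. By \eqref{eq:run}, $y$ has no successor before $P$, so it is the last node of its chain before $P$. There are at most $w$ such nodes, and the claim follows.

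By \eqref{eq:extremal}, a piece contains at most $N(3w/k)^C+w+1$ untrusted nodes. Since $N>k^C$ and $3w/k=18/q$, this is at most $2N(18/q)^C$. Using $18\le\sqrt q$ and $\Delta\le q^{C/4}$, we obtain
\[
\mu(S)\le4\Delta q^3N(18/q)^C\le4Nq^{3-C/4}<N/q^{18},
\]
a contradiction.
\end{proof}

Next, we describe the movement of a leak as a game. Let $X$ be a narrow run in $W$. A \emph{position} of $X$ is a set $A=W'\cap X$ with $W'\subseteq W$ and $b(W')\le K$. By Lemma~\ref{lem:run}(i),
\begin{equation}
\label{eq:position}
e(A)\le e(W')+e(X)\le3K\Delta.
\end{equation}
By Lemma~\ref{lem:run}(ii), $A\setminus P$ is a position of $X$ for every prefix $P$, and $A\cap I$ is a position of the run $I$ for every interval $I$.

\begin{definition} (\emph{Holding game})
The game on $X$ with \emph{threshold} $r>0$ starts from a position $A$ with score zero. Two players alternate, and the holder goes first.
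\begin{itemize}
\item The \emph{holder} deletes from $A$ any finite number of prefixes of $X$, one after another, possibly none. Each deletion scores one point for every break of the current position in that prefix. The turn must end with $A\ne\emptyset$ and $p(x)\in Y$, where $x$ is the first node of $A$. We call $x$ the \emph{tip}.
\item The \emph{opponent} deletes one node of $A$, leaving a position. If that node is the tip, the holder scores one point.
\end{itemize}
The \emph{balance} is the score plus the number of breaks of the current position. The game stops as soon as the balance is at least $r$.
\end{definition}

Deleting a prefix creates no break and destroys the breaks that it scores, so it cannot increase the balance. Hence the game can stop only at the start or just after a move of the opponent. In the application, the leak will sit at $p(x)$ for the tip $x$, and each point will reduce the boundary of the white set.

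\begin{lem}
\label{lem:hold}
Let $q\ge Q$ be an integer with $q^9\le N$. Consider the game with threshold $K/q$ on a narrow run $X$. Suppose that the initial position contains a \emph{target} $S\subseteq Y$ with $|S|\ge N/q^5$. Then the holder can play so that every position that occurs, including the one at which the game stops, contains at least $N/q^9$ nodes of $S$.
\end{lem}
\begin{proof}
We may assume that the game does not stop at the start. We prove the case $q\ge K$ directly. For $q<K$, we deduce the statement from the statement for $q^2$, which is an allowed value by \eqref{eq:large}. Repeated squaring reaches the first case, so this proves the lemma.

\emph{The case $q\ge K$.} Here the game stops as soon as the balance is positive, so the initial position has no break. Some chain contains at least $|S|/K\ge N/q^6\ge N/q^9+2$ target nodes. Let $y$ be the first of them and $x$ its successor. The whole tail of this chain from $x$ onward lies in the position. The holder deletes everything before $x$ and does nothing afterwards. This is legal because $p(x)=y\in Y$. The first deletion from the tail either removes the tip or creates a break, so it stops the game. Thus at most two target nodes of the chain are lost.

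\emph{The case $q<K$.} Put $s=\lceil N/q^{10}\rceil\le2N/q^{10}$. Since $|S|\ge2q^2(q^2+1)s$, we can split $X$ into consecutive intervals $I_1,\dots,I_{2q^2}$, each with at least $(q^2+1)s$ target nodes. The holder will play smaller games in some of these intervals.

\emph{Step 1: Choosing a target in each interval.} A set \emph{covers} a chain of $X$ in $I_i$ if it contains all nodes of that chain that lie in $I_i$. Given $Z_i\subseteq X$, let $\Es_i$ be the set of chains not covered by $Z_i$ in $I_i$, and put $T_i=(S\cap I_i)\setminus Z_i$.

Start with $Z_i=\emptyset$. As long as some position $A$ of $X$ covers at least $K/q^2$ chains of $\Es_i$ in $I_i$ and has $|A\cap T_i|<s$, replace $Z_i$ by $Z_i\cup A$ and update $\Es_i$ and $T_i$. Each step removes at least $K/q^2$ chains from $\Es_i$, so there are at most $q^2$ steps. At the end, $|T_i|\ge s$, and $e(Z_i)\le3K\Delta q^2$ by \eqref{eq:position}. Moreover, every position $A$ of $X$ has two properties:
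\begin{enumerate}
\item[(a)] If $A$ covers at least $K/q^2$ chains of $\Es_i$ in $I_i$, then $|A\cap T_i|\ge s$.
\item[(b)] If $|A\cap T_i|\ge N/q^{18}$, then $A\cap I_i$ meets more than $3K/q$ chains of $\Es_i$.
\end{enumerate}
Property (a) is the stopping condition. For (b), the set $(A\cap I_i)\setminus Z_i$ meets only chains of $\Es_i$ and has at most $3K\Delta(1+q^2)\le4K\Delta q^2$ outgoing edges, so Lemma~\ref{lem:wide} applies to it.

\emph{Step 2: Linking the intervals.} Let $J_0=\{1,\dots,2q^2\}$. Define $J_{h+1}$ as the set of $i\in J_h$ with the following property: for every $\mathcal B\subseteq\Es_i$ with $|\mathcal B|\ge2K/q$, there is $j\in J_h$ with $j>i$ and $|\mathcal B\cap\Es_j|\ge K/q^2$.

We claim that $|J_h\setminus J_{h+1}|<q$. Otherwise, take $D\subseteq J_h\setminus J_{h+1}$ with $|D|=q$. The sets
\[
\Es_i\setminus\bigcup_{j\in D,\;j>i}\Es_j\qquad(i\in D)
\]
are disjoint, so for some $i\in D$ this set has at most $K/q$ chains. Every $\mathcal B\subseteq\Es_i$ with $|\mathcal B|\ge2K/q$ then has at least $K/q$ chains in the union above, and at least $K/q^2$ chains in one of its members. So $i\in J_{h+1}$, a contradiction. In particular, $J_{2q}\ne\emptyset$.

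The sets $J_h$ have the following use.
\begin{enumerate}
\item[(c)] Let $A$ be a position with fewer than $K/q$ breaks. If $i\in J_{h+1}$ and $|A\cap T_i|\ge N/q^{18}$, then $|A\cap T_j|\ge s$ for some $j\in J_h$ with $j>i$.
\end{enumerate}
Indeed, by (b), at least $2K/q$ chains of $\Es_i$ meet $A\cap I_i$ and contain no break. The set $A$ covers these chains in every later interval. The definition of $J_{h+1}$ and (a) now give (c).

\emph{Step 3: The strategy.} The holder plays in phases $t=1,2,\dots$. Phase $t$ begins with an index $i\in J_{2q+1-t}$ such that the current position $A$ has $|A\cap T_i|\ge s$. For $t=1$, any $i\in J_{2q}$ will do.

The holder deletes everything before $I_i$. The holder then follows the strategy for $q^2$ in a subgame on $I_i$, with initial position $A\cap I_i$, target $A\cap T_i$, and threshold $K/q^2$. Moves of the opponent outside $I_i$ need no answer. The two games have the same tip, and every point or break of the subgame also counts in the main game. Throughout the subgame, including its last position, we have $|A\cap T_i|\ge N/q^{18}$.

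Suppose the subgame stops while the main game is still running. Then $A$ has fewer than $K/q$ breaks, and (c) supplies an index $j>i$ for the next phase, which begins at once. Its initial deletion scores all breaks in $I_i$. Hence, when the $t$-th subgame stops, the main balance is at least $tK/q^2$. It follows that there are at most $q$ phases, and all indices used lie in $J_{q+1}$.

Consider any position $A$ at which the main game is still running. It has fewer than $K/q$ breaks, and $|A\cap T_i|\ge N/q^{18}$ for some $i\in J_{q+1}$. Since $s\ge N/q^{18}$, we can apply (c) $q+1$ times in succession. This gives
\[
|A\cap S|\ge(q+1)s\ge N/q^9+1.
\]
The position at which the game stops arises from such a position by deleting one node, which completes the proof.
\end{proof}

\subsection{Proof of the Lower Bound}
We now prove Theorem~\ref{thm:iso} by playing several holding games in one white set.

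\begin{proof}
Put $m=Q$ if $\ell\ge Q$, and $m=2$ otherwise. In both cases, $m\le\ell$ and $m\le Q$. Starting from the white set $W=W_0$, we build disjoint narrow runs $X^1,\dots,X^m$ in $m$ stages. Once $X^j$ is built, game $j$ is played on it with position $W\cap X^j$, target $X^j\cap Y$, and threshold $K/Q$. Its holder follows Lemma~\ref{lem:hold} with $q=Q$. We write
\[
R_i=W_0\setminus(X^1\cup\dots\cup X^i).
\]

\emph{Rounds.} In a round, every holder whose turn it is moves, and the deleted nodes are removed from $W$. Let $L$ consist of the nodes $p(x)$, where $x$ ranges over the current tips. Then $L\subseteq Y$ and $|L|\le\ell$. By Lemma~\ref{lem:fort}, some $u\notin L$ can force a node $v$ in $W$. We remove $v$ from $W$. If $v\in X^j$, this is the opponent's move in game $j$. The other games wait.

No removal increases $b(W)$, and each point scored decreases it by at least one. For prefix deletions, this is Lemma~\ref{lem:run}(ii). For forces, it is \eqref{eq:force}, because if $v$ is a tip, then both $u$ and $p(v)$ can force it.

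\emph{Stages.} Stage $i+1$ begins with $R_i\subseteq W$ and with games $1,\dots,i$ in progress. We play rounds until the nodes removed from $R_i$ include exactly $\lceil N/Q^5\rceil$ untrusted nodes. The nodes removed from $R_i$, in order and with their forcers, form $X^{i+1}$. We then \emph{put these nodes back}, replacing $W$ by $W\cup R_i$, and start game $i+1$.

The sequence $X^{i+1}$ is a run in the restored set. Indeed, when one of its nodes was forced, the white set contained the whole restored set except for the earlier nodes of $X^{i+1}$. All later white sets are subsets of the restored set, and restoring does not change the positions of the earlier games.

Let $\sigma$ be the total score of all games. We claim that, from the end of stage $i$ until the next restoration,
\begin{equation}
\label{eq:budget}
b(W)+\sigma\le2k-b(R_i).
\end{equation}
This holds initially, with $i=0$, and rounds preserve it. Just before the next restoration, $W\cap R_i=R_{i+1}$. By \eqref{eq:submod},
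\[
b(W\cup R_i)\le b(W)+b(R_i)-b(R_{i+1}),
\]
which gives \eqref{eq:budget} for $i+1$. In particular, $b(W)\le K$ at all times. So the runs are narrow, and every set $W\cap X^j$ is a position.

At most $m\lceil N/Q^5\rceil\le2N/Q^4$ untrusted nodes are ever placed in the runs. By \eqref{eq:extremal}, $b(R_i)\ge k(1-2/Q^4)$, and so
\[
b(W)+\sigma\le k(1+1/Q).
\]
Suppose game $j$ stops. Its balance is then at least $2k/Q$. Lemma~\ref{lem:run}(ii), with $P=X^j$, gives $b(W\setminus X^j)\le k(1-1/Q)$. By \eqref{eq:extremal},
\begin{equation}
\label{eq:stop}
\mu(W\setminus X^j)\le N(1-1/Q)^C.
\end{equation}
During the stages, however, $W$ has at least $N(1-2/Q^4)$ untrusted nodes outside all the runs, which exceeds this bound. So no game stops during the stages, and $W$ stays nonempty. Since each round removes a node, all $m$ stages are completed.

\emph{The case $\ell\ge Q$.} After the last stage, each of the $Q$ positions $W\cap X^j$ has at least $N/Q^9$ untrusted nodes. By \eqref{eq:position} and Lemma~\ref{lem:wide}, it meets more than $3K/Q$ chains of $X^j$. The first white node $x$ on any such chain has $p(x)\in\partial W$. These boundary nodes are distinct within a run because $p$ is injective. They are distinct across runs because $\Nb[p(x)]\cap W$ is a nonempty subset of $X^j$, by \eqref{eq:run}. Hence $b(W)>3K$, a contradiction.

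\emph{The case $\ell<Q$.} Now $C\ge Q^2$ and $m=2$. We keep playing rounds after the second stage. Each round shrinks $W$, while Lemma~\ref{lem:hold} keeps both positions nonempty. So some game $j$ eventually stops. At that moment, the position of the other game has at least $N/Q^9$ untrusted nodes, all in $W\setminus X^j$. By \eqref{eq:stop},
\[
Q^{-9}\le(1-1/Q)^{Q^2}\le\exp(-Q),
\]
which is false for $Q\ge400$.
\end{proof}

\begin{theorem}
\label{thm:lower}
There is an absolute constant $c_1>0$ such that $\kappa(n,\nu,\Delta,\ell)\ge\nu^{c_1\lambda}$ for all $2\le\ell<\Delta\le\nu\le n$.
\end{theorem}
\begin{proof}
We first choose $Q$ and $C$ as in Theorem~\ref{thm:iso}, with $C\lambda$ bounded by an absolute constant. If $\ell\ge\max\{400,\log\Delta\}$, take $Q=\ell$ and $C=100\log\Delta/\log\ell$. Then $C\lambda\le200$. Otherwise, take
\[
Q=\max\{400,\lceil(\log\Delta)^{1/3}\rceil\},\qquad C=Q^2+\frac{4\log\Delta}{\log Q}.
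\]
Both $\ell$ and $\log\Delta$ are now at most $Q^3$, so $\lambda\le6\log Q/\log\Delta$. Hence $C\lambda\le6Q^3/\log\Delta+24=O(1)$.

Let $V'$ be an $(\ell,Y)$-LFS with $|Y|=\nu$. Theorem~\ref{thm:iso}, applied to $W=V\setminus V'$, gives $\nu\le|V'|+|V'|^C$. Since $\nu\ge3$, this implies $|V'|\ge2$, and therefore $\nu\le|V'|^{2C}$.
\end{proof}

\section{Construction and Illustration}
\label{sec:construction}
We connect copies of a resilient network in series, add a few hubs adjacent to the junctions between copies, and repeat. The next lemma decides which junctions each hub sees. It combines the highest-power-of-two rule from conflict-free coloring~\cite{even} with residues modulo primes, as in group testing~\cite{eppstein}.

\begin{lem}
\label{lem:select}
For $m,\ell\ge2$, there is a list $S_1,\dots,S_h$ of $h=O(\ell^3\log^4m)$ subsets of $\{1,\dots,m-1\}$ with the following property. If $T\subseteq\{1,\dots,m-1\}$ is a nonempty union of at most $\ell$ intervals, then $|S_a\cap T|=1$ for at least $\ell+1$ indices $a$.
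\end{lem}
\begin{proof}
Put $d=\lceil\log m\rceil$ and $s=\ell(d+1)$. For each $0\le j<d$, each prime $\pi$ among the first $s$ primes, and each residue $\rho$ modulo $\pi$, list the set
\[
\{z\in\{1,\dots,m-1\}:\;2^j\mid z,\;\;z\equiv\rho\!\!\pmod\pi\}.
\]
The $s$-th prime is $O(s^2)$, so $h=O(ds^3)$.

Given $T$, take the largest $j$ for which $T$ contains a multiple $z$ of $2^j$. An interval with two multiples of $2^j$ contains a multiple of $2^{j+1}$. So $T$ contains at most $\ell-1$ other multiples $z'$ of $2^j$. Each difference $z-z'$ has fewer than $d$ prime factors. Thus at least $s-(\ell-1)d\ge\ell+1$ of our primes divide none of these differences. Each of them gives a listed set meeting $T$ exactly in $z$.
\end{proof}

Fix $m$, $\ell$, and such a list. We define graphs $G_t$ with $w_t$ \emph{entries} and $w_t$ \emph{exits}. These $2w_t$ distinct nodes are the \emph{terminals}. The graph $G_0$ is a single edge joining an entry to an exit, and $G_{t+1}$ is obtained as follows.

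\begin{enumerate}
\item Take disjoint copies $H_1,\dots,H_m$ of $G_t$.
\item For $1\le i<m$, join the exits of $H_i$ to the entries of $H_{i+1}$ by a perfect matching. The matched nodes form the \emph{junction} $F_i=\{f_{i,1},\dots,f_{i,2w_t}\}$.
\item For $1\le a\le h$ and $1\le c\le2w_t$, add a \emph{hub} $(a,c)$ adjacent to the nodes $f_{i,c}$ with $i\in S_a$. Attach a new pendant node to each hub.
\item The entries of $G_{t+1}$ are the entries of $H_1$ and the new hubs. Its exits are the exits of $H_m$ and the new pendant nodes.
\end{enumerate}

We have $w_t=(2h+1)^t$, and $G_t$ has at least $m^t$ nodes. Terminals have degree at most $m$. A node gains at most $h+1$ edges when it enters a junction, and none afterwards. So all degrees are at most $m+h+1$.

\begin{lem}
\label{lem:construction}
The terminals of $G_t$ form an $\ell$-LFS.
\end{lem}
\begin{proof}
We first order the nodes of $G_t$ so that every non-entry $x$ has a neighbor $p(x)$, not an exit, such that $x$ is the last node of $\Nb[p(x)]$. In $G_0$, put the entry first. In $G_{t+1}$, list the new hubs, then $H_1,\dots,H_m$ in their own orders, and then the new pendant nodes. For a new pendant node, let $p(x)$ be its hub. For an entry of $H_{i+1}$, let $p(x)$ be the exit of $H_i$ matched to it. For a non-entry of $H_i$, keep the old $p(x)$. This node is not an exit of $H_i$, so its new neighbors are hubs or nodes of $H_{i-1}$, which precede $x$.

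By Lemma~\ref{lem:fort}, it suffices to show that every nonempty set $W$ of non-terminals has at least $\ell+1$ forcers. This is vacuous for $G_0$. For $G_{t+1}$, put $T=\{i:W\cap F_i\ne\emptyset\}$.

If $T=\emptyset$, then $W$ contains no terminal of any copy. Choose a copy $H_i$ that meets $W$. By induction, $W\cap V(H_i)$ has $\ell+1$ forcers in $H_i$. Their neighbors outside $H_i$ are new hubs or junction nodes, so they are also forcers of $W$.

If $T$ is a nonempty union of at most $\ell$ intervals, then Lemma~\ref{lem:select} gives $\ell+1$ indices $a$ for which $S_a\cap T$ is a single index $i$. For each of them, choose $c$ with $f_{i,c}\in W$. The hub $(a,c)$ is a forcer of $W$.

Otherwise, $T$ has at least $\ell+1$ maximal intervals. Let $i$ be the first index of one of them, and let $x$ be the first node of $W$ in $V(H_i)\cup F_i$. Since $i-1\notin T$, the node $x$ is not an entry of $H_i$, so $p(x)$ lies in $H_i$. Every node of $\Nb[p(x)]\setminus\{x\}$ is a new hub, a node of $F_{i-1}$ (if $i>1$), or a node of $H_i$ before $x$. None of these is in $W$, so $p(x)$ is a forcer. Different maximal intervals give forcers in different copies.
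\end{proof}

\begin{theorem}
\label{thm:upper}
There is an absolute constant $c_2$ such that $\kappa(n,\nu,\Delta,\ell)\le\nu^{c_2\lambda}$ for all $2\le\ell<\Delta\le\nu\le n$, and a connected network achieves this bound.
\end{theorem}
\begin{proof}
Suppose we have a graph on $\nu$ nodes, with maximum degree at most $\Delta-2$ and an $\ell$-LFS of size $k$. Declare these nodes untrusted. If $n>\nu$, add a path of $n-\nu$ trusted nodes, and make one of its ends a leader. Then add edges so that the leaders form a path. Edges between leaders do not affect forcing, and each component contains a leader. We obtain a connected network with maximum degree at most $\Delta$ and an $(\ell,Y)$-LFS of size at most $k+1$. It remains to find such a graph with $k+1\le\nu^{O(\lambda)}$.

For $\Delta\ge16$, put $m=\lfloor\Delta/2\rfloor$ and take $h$ from Lemma~\ref{lem:select}. If $\Delta<16$ or $h+3>\Delta/2$, then $\Delta\le(\ell\log\Delta)^{O(1)}$, so $\lambda=\Omega(1)$. In this case, $\nu$ isolated leaders suffice.

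Otherwise, $m+h+1\le\Delta-2$. Put $t=\lceil\log\nu/\log m\rceil$ and $k=2w_t$. Since $m\ge\sqrt\Delta$ and $\nu\ge\Delta$, we have $t\le3\log\nu/\log\Delta$. Therefore
\[
k+1\le(\ell\log\Delta)^{O(t)}=\nu^{O(\lambda)}.
\]
If $k\ge\nu$, we again use $\nu$ isolated leaders. If $k<\nu$, start from the non-terminals of $G_t$ and perform forces until a set $W$ of exactly $\nu-k$ nodes remains. By \eqref{eq:force}, $b(W)\le k$. Take the subgraph induced by $\Nb[W]$ and add $k-b(W)$ isolated nodes. Every subset of $W$ keeps all its forcers, so the $k$ nodes outside $W$ form an $\ell$-LFS.
\end{proof}

Theorems~\ref{thm:lower} and~\ref{thm:upper} together prove Theorem~\ref{thm:main}. Table~\ref{table:regimes} illustrates the result, and the following corollary identifies two thresholds.

\begin{table}[h]
\centering
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{|c|c|}
\hline
Degree limit $\Delta$ & Optimal number of leaders\\
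\hline
a constant greater than $\ell$ & $n^{\Theta(1)}$\\
$\log n$ & $n^{\Theta(\log\log\log n/\log\log n)}$\\
$2^{\sqrt{\log n}}$ & $(\log n)^{\Theta(\sqrt{\log n})}$\\
$n^{\varepsilon}$, for fixed $0<\varepsilon\le1$ & $(\log n)^{\Theta(1/\varepsilon)}$\\
\hline
\end{tabular}
\caption{Growth of $\kappa(n,n,\Delta,\ell)$ for fixed $\ell\ge2$ as $n\to\infty$.}
\label{table:regimes}
\end{table}

\begin{cor}
Fix $\ell\ge2$, and let $\ell<\Delta=\Delta(n)\le n$. As $n\to\infty$,
\begin{enumerate}
\item $\kappa(n,n,\Delta,\ell)=n^{o(1)}$ if and only if $\Delta\to\infty$;
\item $\kappa(n,n,\Delta,\ell)=(\log n)^{O(1)}$ if and only if $\Delta=n^{\Omega(1)}$.
\end{enumerate}
\end{cor}
\begin{proof}
Put $x=\log\Delta$ and $y=\log n$. By Theorem~\ref{thm:main}, $\log\kappa=\Theta(y\log(\ell x)/x)$. This gives the first statement and the sufficiency in the second. Conversely, if $y\log(\ell x)/x=O(\log y)$, then $x=\Omega(y/\log y)$. Hence $\log(\ell x)=\Omega(\log y)$, and so $x=\Omega(y)$.
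\end{proof}

\section{Conclusion}
\label{sec:conclusion}
We determined the optimal number of leaders for resilient SSC in undirected networks, up to absolute constant factors in the exponent, for all $2\le\ell<\Delta\le n$. At bounded degree, the cost of resilience observed in~\cite{abbas} cannot be designed away, since a second failure raises the optimum from a constant to a power of $n$. In the leak model, trusted nodes offer limited relief. As long as at least $\Delta$ nodes remain untrusted, the same bounds hold in terms of their number. Allowing larger degrees, in contrast, drives the exponent to zero for fixed $\ell$.

We made no attempt to optimize $c_1$ and $c_2$, and they are far apart. In particular, our results do not give the exact exponent for any specific degree, and they do not decide whether $\sqrt n$ is the optimal order for $\Delta=4$ and $\ell=2$. Our lower bound uses the symmetry of adjacency and a notion of trust attached to nodes. The corresponding questions for directed networks and for trusted edges are not addressed here.

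\end{document}
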